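# Learning Regular Concepts Faster than 1/m by Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the voted-perceptron learns a regular halfspace concept whose robust factor is of order $\epsilon^\alpha$. The data lie on the unit sphere of $\mathbb R^n$, with density equal to a power of the margin times a positive Lipschitz function. If $n>1+2/\alpha$, one pass over $m$ examples gives error of exact order $m^{-2/(1+2\alpha)}$. For $\alpha<1/2$ this is polynomially smaller than $1/m$ and than the error of the hard-margin support vector machine, and we prove that it is minimax optimal. In lower dimensions we find three other regimes, again with matching upper and lower bounds. As a consequence, a compression that preserves every label and the order of the robust factor can still slow the algorithm by a power of $m$.

## 1 Introduction

Lv et al. [12] study compressed learning for *regular* concepts, whose margins may be arbitrarily small. They describe the margin distribution by a *robust factor* $\phi(\epsilon)$, assume $\phi(\epsilon)\ge C\epsilon^\alpha$ with $\alpha<1/4$, and learn by one pass of the voted-perceptron. In their analysis, examples of small margin are only a cost. But a density that thins out toward the boundary also shows where the boundary is. We ask whether the vote extracts this information, and how many dimensions it needs to do so.

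Two kinds of guarantees are available for this problem.

The first comes from mistake bounds. Freund and Schapire [8] bound the error of the vote by twice the average error of its voters. When $\phi(\epsilon)$ is of order $\epsilon^\alpha$, optimizing their bound gives $O(m^{-1/(1+2\alpha)})$. Frei, Cao and Gu [7] analyze gradient descent under the same kind of margin condition. These bounds do not depend on the dimension, but never improve on $1/m$.

The second comes from the dimension. The hard-margin support vector machine (SVM) has error $O(n/m)$, which is optimal over all separable distributions [6]. Faster rates are known in other models, for example for plug-in rules under smoothness and noise conditions [1]. That a zero of a density carries information about its location is classical in parametric estimation [10]. We know of no earlier result showing that a perceptron uses such information.

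In this paper we find the exact order of the error of the voted-perceptron when the density is a power of the margin times a Lipschitz function. Apart from three critical relations between $\alpha$ and $n$, the error is $o(1/m)$ if and only if
$$\alpha<\tfrac12\qquad\text{and}\qquad n-1>\frac1{\alpha(1-\alpha)}.$$
If also $n-1>2/\alpha$, the algorithm is minimax optimal, although it has no parameter to tune and none of its voters attains even the rate $1/m$. The dimension is fixed throughout, and constants may depend on it.

We start from a picture familiar in the statistical physics of online learning [2, 11]: the weight vector grows along the target while its transverse part keeps fluctuating. We show that these fluctuations are nearly symmetric, even for asymmetric data, and therefore cancel in the vote. In low dimension a few lucky vectors survive so long that they spoil the cancellation, much as in trap models [5].

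## 2 Preliminaries

The examples $x_1,\dots,x_m$ are drawn independently from a distribution $\mathcal D$ on the unit sphere of $\mathbb R^n$. Their labels are $y_i=\operatorname{sign}(w\cdot x_i)$, where $\|w\|=1$. We write $\mathrm{err}(f)$ for the generalization error of $f$. We assume $n\ge4$ and put $d=n-1$.

### 2.1 The Voted-Perceptron

Let $W_0=0$. If $y_iW_{i-1}\cdot x_i\le0$, example $i$ is a *mistake* and $W_i=W_{i-1}+y_ix_i$. Otherwise $W_i=W_{i-1}$. After one pass the algorithm of [8] outputs
$$f_m(x)=\operatorname{sign}\sum_{i=1}^m\operatorname{sign}(W_i\cdot x).$$
Inside the sum $\operatorname{sign}0=0$. A tied vote may be resolved arbitrarily.

### 2.2 Two Inequalities

**Theorem 1 (Kolmogorov–Rogozin [13]).** *Let $Z_i$ be finitely many independent real random variables. Suppose that $N_0$ of them give probability at most $1/2$ to every closed interval of length $\Lambda$. Then $\sum Z_i$ lies in any given interval of length $t$ with probability at most $C(1+t/\Lambda)/\sqrt{N_0}$, where $C$ is absolute.*

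**Lemma 2 (cf. [4]).** *For square integrable martingale differences $D_j$ and $t,z>0$,*
$$\Pr\Big\{\max_J\Big|\sum_{j\le J}D_j\Big|\ge tz,\ \ \sum_j\big(D_j^2+E[D_j^2\mid\mathcal F_{j-1}]\big)\le z^2\Big\}\le2e^{-t^2/2}.$$

*Proof.* Since $e^{a-a^2/2}\le1+a+a^2/2$ for real $a$, the process $\exp\sum_{j\le J}\big(\kappa D_j-\frac{\kappa^2}2(D_j^2+E[D_j^2\mid\mathcal F_{j-1}])\big)$ is a supermartingale. Apply the maximal inequality with $\kappa=\pm t/z$. ∎

## 3 Smoothly Regular Concepts

Following [12], the pair $(w,\mathcal D)$ is regular if $\Pr\{w\cdot x=0\}=0$. Its robust factor is $\phi(\epsilon)=\sup\{t\in[0,1]:\Pr\{|w\cdot x|\le t\}\le\epsilon\}$.

**Definition 3 (smoothly regular concepts).** *Let $\beta>1$ and $B\ge1$. The pair $(w,\mathcal D)$ belongs to $\mathcal C(n,\beta,B)$ if $\mathcal D$ has density*
$$|w\cdot x|^{\beta-1}p(x)$$
*with respect to the uniform distribution on the sphere, where $1/B\le p\le B$ and $p$ is $B$-Lipschitz.*

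Such a pair is regular, and $\phi(\epsilon)$ is of order $\epsilon^\alpha$ with $\alpha=1/\beta$. Thus Assumption 9 of [12] holds exactly when $\beta>4$. The definition requires neither symmetry nor balanced classes.

*Example 4.* Multiply any nondegenerate Gaussian density on $\mathbb R^n$, with any mean, by $|w\cdot x|^{\beta-1}$ and rescale it to have mass one. Normalizing a sample onto the sphere gives a smoothly regular pair.

Call a linear map $R$ *lossless* if $w$ is in its row space. Then the labels are given by a halfspace $w'$ in the range of $R$. If the data occupy an $n$-dimensional subspace of a larger space, a Gaussian projection with at least $n$ rows is almost surely injective on that subspace, hence lossless there.

**Proposition 5.** *Let $(w,\mathcal D)\in\mathcal C(n,\beta,B)$ and let $R$ be lossless of rank $k\ge4$. If $\mathcal D'$ is the law of $Rx/\|Rx\|$, then $(w',\mathcal D')\in\mathcal C(k,\beta,B')$ for some $B'$.*

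*Proof.* The map $R$ is an orthogonal projection followed by an invertible map $A$ onto its range. If $k<n$, write $x=x'\cos t+x''\sin t$, with unit vectors $x'$ in the row space and $x''$ in the kernel. The density of $x'$ is proportional to
$$|w\cdot x'|^{\beta-1}\int\!\!\int_0^{\pi/2}p(x'\cos t+x''\sin t)\cos^{\beta+k-2}t\,\sin^{n-k-1}t\,dt\,dx'',$$
which has the required form. The map $x'\mapsto Ax'/\|Ax'\|$ is a smooth diffeomorphism of spheres and multiplies the margin by a smooth positive function. It therefore preserves this form. ∎

## 4 Learning Smoothly Regular Concepts

We state the learning rates first and then prove them.

### 4.1 Main Results

Write $Z_m\asymp_Pz_m$ if for every $\delta>0$ there are positive $c_\delta,C_\delta,m_\delta$, depending only on $\delta,n,\beta,B$, such that
$$\Pr\{c_\delta z_m\le Z_m\le C_\delta z_m\}\ge1-\delta\qquad(m\ge m_\delta).$$

**Theorem 6.** *Let $(w,\mathcal D)\in\mathcal C(n,\beta,B)$ and $d=n-1\notin\{\beta,\beta+1,2\beta\}$. Then $\mathrm{err}(f_m)\asymp_Pm^{-\xi(\beta,d)}$, where*
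$$\xi(\beta,d)=\begin{cases}1,& d<\beta,\\[2pt] \frac{\beta}{\beta+2}\left(1+\frac2d\right),&\beta<d<\beta+1,\\[2pt] \frac{\beta}{\beta+2}\left(3-\frac{2\beta}d\right),&\beta+1<d<2\beta,\\[2pt] \frac{2\beta}{\beta+2},& d>2\beta.\end{cases}$$

The exponent exceeds one exactly when $\beta>2$ and $d>\beta^2/(\beta-1)$. It is not monotone in the dimension. For $\alpha=2/9$, the mistake bound gives the exponent $0.692$, while the true values are as follows.

| $n$ | 4, 5 | 6 | 7 | 8 | 9 | $\ge11$ |
|---|---|---|---|---|---|---|
| $\xi$ | 1 | 0.969 | 1.038 | 1.187 | 1.298 | 1.385 |

Proposition 5 transfers the theorem to compressed data.

**Corollary 7.** *Let $R$ be lossless of rank $k\ge4$, with $k-1\notin\{\beta,\beta+1,2\beta\}$. On the normalized compressed data, the voted-perceptron has error $\asymp_Pm^{-\xi(\beta,k-1)}$, with constants that also depend on $R$. In particular, if $n>1+2/\alpha$, the original rate is retained if and only if $k>1+2/\alpha$.*

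### 4.2 Proofs

Positive constants $c,C$ depend only on $n,\beta,B$ until stated otherwise, and $\asymp$ denotes equality up to such constants. All $o(1)$ terms are uniform over the class. We write $\mathbb B(t)$ for the open ball of radius $t$ about the origin of $\mathbb R^d$, and $e$ for a unit vector of $\mathbb R^d$.

Take $w$ as the first coordinate vector and write $yx=(s,v)$, where $v=\sqrt{1-s^2}\,\theta$ and $\|\theta\|=1$. The pair $(s,\theta)$ has density $s^{\beta-1}g(s,\theta)$, with $g$ proportional to $(1-s^2)^{(d-2)/2}[p(s,v)+p(-s,-v)]$. Since $(s,v)$ and $(-s,v)$ are $2s$ apart,
$$g\asymp(1-s^2)^{(d-2)/2},\qquad|g(s,\theta)-g(s,-\theta)|\le Cs\,g(s,\theta).\tag1$$

For a weight vector $X=(r,u)$ with $r>0$ and $u\ne0$, put $\rho=\|u\|$ and $b=\min(1,\rho/r)$. Then
$$\frac{\min(1,\rho)}{1+r}\le b\le\zeta:=\frac{1+\rho}{1+r}.\tag2$$
Let $\lambda(X)$ be the probability of a mistake, that is, of $rs+u\cdot v\le0$. Every mistake has $s\le b$, and every example with
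$$s\le b/4,\qquad u\cdot\theta\le-\rho/2\tag3$$
is a mistake. Hence $\lambda\asymp b^\beta$.

Let $X_j=(r_j,u_j)$ be the weight vector after the $j$th mistake. It is a Markov chain, whose kernel we call $P$. Each mistake increases the squared norm by at most one, so $r_j\le\sqrt j$.

Let $\tau_j$ be the number of $i\ge1$ with $W_i=X_j$. Given the chain, the $\tau_j$ are independent and geometric with means $1/\lambda(X_j)$. Put $T_J=\sum_{j\le J}\tau_j$ and $\mathcal F_j=\sigma(X_i,\tau_i:i\le j)$. The number $M$ of mistakes among $m$ examples satisfies $T_{M-1}<m\le T_M$.

Define $\bar\lambda$ and $\bar P$ in the same way from $\bar g(s,\theta)=\frac12[g(s,\theta)+g(s,-\theta)]$. The kernel $\bar P$ commutes with the reflection $u\mapsto-u$. By (1), and since mistakes have $s\le b$,
$$\bar\lambda\asymp\lambda,\qquad|1/\lambda-1/\bar\lambda|\le Cb/\lambda,\qquad\bar P\le CP,\qquad|P-\bar P|\le CbP.\tag4$$
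The last two inequalities compare measures at a given starting state. The next three lemmas use only the first part of (1), so they hold for both kernels.

**Lemma 8.** *Let $V=\exp\rho$. For some $q<1$ we have $PV\le qV+C$ and $P(V^2)\le qV^2+C$. In particular, $EV(X_j)^2\le C$.*

*Proof.* Every mistake has $u\cdot v\le0$, so the new norm satisfies $\rho'^2\le\rho^2+1$. With probability at least $c$ the mistake satisfies (3), and then $\rho'^2\le\rho^2-\rho/2+1$. Thus for $\rho\ge4$ we always have $\rho'\le\rho+1/(2\rho)$, and $\rho'\le\rho-1/8$ with probability at least $c$. This gives both inequalities for large $\rho$. Bounded $\rho$ is absorbed in $C$. ∎

**Lemma 9.** *Start the chain at any state. After one or more steps, $\Pr\{|u\cdot e|\le t\}\le Ct$ and $\Pr\{\rho\le t\}\le Ct^{d-1}$. After three or more steps, $u$ has density at most $C$ on $\mathbb B(1/4)$.*

*Proof.* The law of the next mistake is at most $C\nu_b(ds)\Sigma_s(dv)$. Here
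$$\nu_b(ds)=b^{-\beta}s^{\beta-1}(1-s^2)^{-1/2}I(s\le b)\,ds$$
has mass at most $C$, and $\Sigma_s$ is surface measure on the sphere of radius $\sqrt{1-s^2}$. The measure $\Sigma_s$ gives at most $Ct^{d-1}$ to any ball of radius $t$. Since $d\ge3$, it gives at most $Ct$ to any slab of width $t$. This proves the first claim, and also shows that after one step
$$E\|u-u^*\|^{-1}\le C\quad\text{for every }u^*.\tag5$$

Consider two steps $(r,u)\to(r',u')\to(r'',u'')$, with increments $(s_1,v_1)$ and $(s_2,v_2)$. Suppose $u''$ lies in a ball of center $u^*$ and radius $t$ contained in $\mathbb B(1/4)$. Then $\rho'\le5/4$. Moreover, either $\rho'\ge1/4$, or $\|v_2\|\le1/2$ and hence $b'\ge s_2\ge1/2$. By (2), $cb_*\le b'\le b_*$, where $b_*=\min(1,3/(1+r))$. We may therefore bound $\nu_{b'}$ by $C\nu_{b_*}$, which does not depend on the first increment.

Fix $s_1$ and $s_2$. The admissible $v_2$ have surface measure at most $Ct^{d-1}$. There are none unless $\|u^*-u-v_1\|$ is within $t$ of $\sqrt{1-s_2^2}$, which confines $v_1$ to a slab of width $Ct/\|u^*-u\|$. The ball thus has probability at most $Ct^d/\|u^*-u\|$. Averaging over a preceding step by (5) gives $Ct^d$, as required. ∎

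**Lemma 10.** *Let $\omega=1/128$. For each $K$ there are $\ell$ and $c_K>0$ with the following property. For every state $X$ with $\rho\le K$, there are $1\le i\le\ell$ and a probability measure $\mu$ on $(0,\infty)$ such that*
$$P^i(X,\cdot)\ge c_K\,\mu\otimes\mathrm{Unif}(\mathbb B(\omega)).$$

*Proof.* By (3), with probability at least $c$ the next mistake has $\|v+u/\rho\|\le1/4$. Then $\rho'$ is within $1/4$ of $|\rho-1|$. At most $2K+1$ such steps lead to the annulus $1/4\le\rho\le3/2$. So at some deterministic time up to $2K+1$, the chain is in the annulus with probability bounded below in terms of $K$. It suffices to prove the claim from the annulus with $i=2$.

Take $s_1,s_2\le\omega/(1+r)$ and any $\theta_1,\theta_2$ with $\|u+v_1+v_2\|<\omega$. Since $1-\omega\le\|v_i\|\le1$,
$$2u\cdot v_1\le(1+\omega)^2-(1-\omega)^2-\rho^2\le-\tfrac1{32},\qquad(u+v_1)\cdot v_2\le\omega-(1-\omega)^2\le-\tfrac12.$$
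Also $rs_1\le\omega$ and $(r+s_1)s_2\le\omega$, so both increments are mistakes. By (2), their joint density is at least $c(1+r)^{2\beta}(s_1s_2)^{\beta-1}$.

For independent uniform $\theta_1,\theta_2$, the law of $v_1+v_2$ is rotation invariant, and $\theta_1\cdot\theta_2$ has a positive continuous density on $(-1,1)$. Hence $v_1+v_2$ has density at least $c$ on the shell of radii $1/8$ and $7/4$, which contains $\mathbb B(\omega)-u$. The final first coordinate depends only on $s_1+s_2$. Integrating over $s_1,s_2$ finishes the proof. ∎

Call $F$ *odd* if $F(r,-u)=-F(r,u)$. The chain has no stationary law, since $r$ increases. Nevertheless, the argument of Hairer and Mattingly [9] for Harris' theorem applies to odd functions.

**Lemma 11.** *There is $q_1<1$ such that $|\bar P^iF|\le Cq_1^iV$ whenever $F$ is odd and $|F|\le V$.*

*Proof.* Lemma 8 gives $\bar P^iV\le qV+C_0$ for all $i\ge1$. Let $q'=(1+q)/2$, and choose $K$ so that $qV+C_0\le q'V$ for $\rho>K$. Take $\ell$ from Lemma 10. If $\rho\le K$, then $\bar P^\ell(X,\cdot)$ dominates a reflection invariant measure of mass $c_K$, against which odd functions integrate to zero.

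Let $F$ be odd with $|F|\le1+\eta V$, where $\eta=c_K/(2\exp K+2C_0)$. For $\rho\le K$ we get $|\bar P^\ell F|\le1-c_K/2$. For $\rho>K$,
$$|\bar P^\ell F|\le1+\eta q'V\le\frac{1+\eta q'}{1+\eta}(1+\eta V).$$
Thus $\bar P^\ell$ strictly contracts odd functions in the norm $\sup|F|/(1+\eta V)$. Since $\bar P$ preserves oddness and is bounded in this norm, the lemma follows. ∎

For a large integer $N$ we abbreviate
$$L=N^{\beta/2},\qquad h=N^{-1/d}.$$
These are the orders of a typical $\tau_j$ and of the smallest $\rho_j$ among $N$ mistakes.

**Lemma 12.** *There are $c_0\in(0,\omega]$ and events $G_N$ of probability $1-o(1)$, determined by the chain, on which $r_N\ge c_0\sqrt N$ and the following holds. Let $t\le\omega$ and let $A\subseteq\mathbb B(t)$ be a fixed set of volume $|A|$. Outside an event of probability $\exp(-cN|A|)$, at least $cN|A|$ indices $j\in(N,3N]$ satisfy $u_j\in A$ and $\tau_j\ge cLt^{-\beta}$.*

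*Proof.* Summing Lemma 8 bounds $(1-q)\sum_{N\le j<2N}V(X_j)$ by $V(X_N)+CN$ plus a martingale of variance at most $CN$. Chebyshev's inequality gives a constant $K$ such that, on an event $\Omega_N$ of probability $1-O(1/N)$, at least half of these indices have $\rho_j\le K$.

Take $\ell$ from Lemma 10. From time $N$ on, start a trial of $\ell+1$ steps whenever $\rho_j\le K$ and no trial is running. On $\Omega_N$, at least $cN$ trials end by time $3N$. Suppose each trial succeeds with probability at least $p_0$ given the past. Comparison with a binomial variable then gives at least $cNp_0$ successes on $\Omega_N$, outside an event of probability $\exp(-cNp_0)$.

First call a trial successful if it reaches $\omega/2\le\rho<\omega$ and the next mistake has $s\ge b/8$. Lemma 10 and (3) give $p_0\ge c$. Such a mistake increases $r^2$ by at least $2rs\ge c\min(1,r)$. Therefore
$$r_{3N}^2\ge cN\min(1,r_N)$$
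with probability $1-o(1)$. Also $r_1\ge N^{-1/2}$ with probability $1-o(1)$. Applying the display twice gives $r_{3N}\ge1$ and then $r_{9N}^2\ge cN$. As $r_j$ increases, we can take $G_N=\Omega_N\cap\{r_N\ge c_0\sqrt N\}$.

Next call a trial successful if one of its steps has $u_j\in A$ and $\tau_j\ge1/(2\lambda(X_j))$. Then $p_0\ge c|A|$, and on $G_N$ such an index has $\lambda(X_j)\le Ct^\beta/L$. ∎

Let $4\le j\le J$. Lemma 9 and $r_j\le\sqrt J$ give
$$\Pr\{\rho_j\le t\}\le Ct^d,\qquad\Pr\{\sqrt J\,b_j\le t\}\le Ct^d.\tag6$$
Integrating, for $0<a\le1$ and $\kappa\in\{\beta,2\beta\}$ with $\kappa\ne d$,
$$E\big[b_j^{-\kappa}I(\sqrt J\,b_j>a)\big]\le CJ^{\kappa/2}(1+a^{d-\kappa}).\tag7$$
The initial time $T_3$ is bounded in probability, uniformly over the class, by (1) and the first part of Lemma 9.

**Lemma 13.** *If $d\ne\beta$, then $T_J\asymp_PJ^{\beta/2}\max(J,J^{\beta/d})$.*

*Proof.* By (6), with probability at least $1-C\eta^d$ all $4\le j\le J$ have $\sqrt J\,b_j>\eta J^{-1/d}$. The upper bound follows from (7) with $\kappa=\beta$ and Markov's inequality. For the lower bound, use Lemma 12 with $N=\lfloor J/3\rfloor$, once with $A=\mathbb B(\omega)$ and once with $A=\mathbb B(Kh)$ for a large constant $K$. ∎

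From now on assume $d\notin\{\beta,\beta+1,2\beta\}$, fix $\delta>0$, and let constants depend on $\delta$. By Lemma 13 there are integers $N$ and $N'\le CN$ such that
$$L\max(N,h^{-\beta})\asymp m\tag8$$
and, for large $m$, the event
$$\mathcal E=G_N\cap\{3N<M\le N'\}\cap\{T_3\le C\}$$
has probability at least $1-\delta$.

The next proposition expresses the cancellation in the vote. Its proof uses the Poisson equation method of stochastic approximation [3].

**Proposition 14.** *Let $d>\beta$, $0<a\le1$ and $\sigma(a)=L\sqrt{N(1+a^{d-2\beta})}$. There is a random variable $Q\ge0$ with $EQ\le C\sigma(a)$ such that, for every odd $\psi$ with $|\psi|\le I(b>a/\sqrt N)$ and all $t,z>0$,*
$$\Pr\Big\{Q\le z,\ \max_{J\le N'}\Big|\sum_{j=4}^J\tau_j\psi(X_j)\Big|>(1+t)z\Big\}\le2\exp(-t^2/2).$$

*Proof.* Put $F=\psi/\bar\lambda$ and $\Phi=b^{-\beta}I(b>a/\sqrt N)$. Then $F$ is odd, $|F|\le C\Phi$, and $\Phi\le(1+r)^\beta(1+\rho^{-\beta})$. Since $d>\beta$, Lemma 9 gives $|\bar P^3F|\le C(1+r)^\beta$.

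In $i$ steps the first coordinate grows by at most $i$. Applying Lemma 11 to $\bar P^3F$, cut off at first coordinate $r+i$, gives
$$|\bar P^{3+i}F(r,u)|\le Cq_1^i(1+r+i)^\beta V.$$
Therefore $H=\sum_{i\ge1}\bar P^iF$ converges and satisfies $H=\bar P(F+H)$. By (4),
$$|F|+|H|\le C\Psi,\qquad\Psi:=\Phi+P\Phi+P^2\Phi+(1+r)^\beta V.$$
For $4\le j\le N'$ we claim
$$E\Psi(X_j)^2\le C\sigma(a)^2/N,\qquad E(\zeta\Psi)(X_j)\le CL/\sqrt N.\tag9$$
The first bound follows from (7) with $\kappa=2\beta$, Jensen's inequality and Lemma 8. For the second, $\zeta$ changes by a factor of at most four in one step, so $\zeta P^i\Phi\le CP^i(\zeta\Phi)$ for $i\le2$. Moreover,
$$\zeta\Phi\le(1+r)^{\beta-1}(1+\rho)(1+\rho^{-\beta}),\qquad\zeta(1+r)^\beta V\le(1+r)^{\beta-1}V^2.$$
Now use $r\le C\sqrt N$, $1<\beta<d$, and Lemmas 8 and 9.

Let $Y_j=\tau_j\psi(X_j)+H(X_j)$ and $D_j=Y_j-E[Y_j\mid\mathcal F_{j-1}]$. Then $E[Y_{j+1}\mid\mathcal F_j]=H(X_j)+\Delta_j$, where
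$$\Delta_j=\big[P(\psi/\lambda-F)+(P-\bar P)(F+H)\big](X_j).$$
By (2) and (4), $|\Delta_j|\le\bar\Delta_j:=CP(\zeta\Psi)(X_j)$. Telescoping gives
$$\sum_{j=4}^J\tau_j\psi(X_j)=Y_4-H(X_J)+\sum_{j=4}^{J-1}(D_{j+1}+\Delta_j).\tag{10}$$
Both $|Y_j|$ and $|H(X_j)|$ are at most $\bar Y_j:=\tau_jI(b_j>a/\sqrt N)+C\Psi(X_j)$. Define
$$U^2=3\sum_{j=4}^{N'}\big(\bar Y_j^2+E[\bar Y_j^2\mid\mathcal F_{j-1}]\big),\qquad Q=2U+\sum_{j=4}^{N'-1}\bar\Delta_j.$$
These variables do not depend on $\psi$. Since $E[\tau_j^2\mid X_j]\le2/\lambda(X_j)^2$, (9) gives $EQ\le C\sigma(a)$. On $\{Q\le z\}$, the terms of (10) other than the $D_j$ total at most $z$ in absolute value. Also $\sum(D_j^2+E[D_j^2\mid\mathcal F_{j-1}])\le U^2\le z^2$. Lemma 2 completes the proof. ∎

We can now prove the main theorem.

**Proof of Theorem 6.** Define
$$a_*=\begin{cases}h,&d<\beta+1,\\ N^{\beta/d-1},&\beta+1<d<2\beta,\\ N^{-1/2},&d>2\beta.\end{cases}$$
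By (8), $(a_*/\sqrt N)^\beta\asymp m^{-\xi(\beta,d)}$ in all four regimes. We show that this is the order of the error.

Let $\Gamma(\gamma,e)=\sum_{i\le m}\operatorname{sign}(W_i\cdot(\gamma,e))$. It is nondecreasing in $\gamma$. A test example $(s,\theta)$ is classified correctly if $\Gamma(s/\sqrt{1-s^2},\theta)>0$ and incorrectly if this number is negative. In particular,
$$\mathrm{err}(f_m)\le C\int\!\!\int_0^1s^{\beta-1}I(\Gamma(s,e)\le0)\,ds\,de.\tag{11}$$

*Upper bound for $d<\beta$.* Let $\gamma=Kh/\sqrt N$ with $K$ fixed. By (7) and (8), for large $m$,
$$E\sum_{j=4}^{N'}\tau_jI(b_j>\gamma)\le CNL(Kh)^{d-\beta}\le CK^{d-\beta}m.$$
Take $K$ large. With probability at least $1-2\delta$, more than half of $W_1,\dots,W_m$ have $b\le\gamma$. These vectors are all correct on every example with $s>\gamma$. Hence $\mathrm{err}(f_m)\le C\gamma^\beta$.

*Upper bound for $d>\beta$.* By (6), there is a constant $\eta\in(0,1)$ such that, with probability at least $1-\delta$, all $4\le j\le N'$ have $b_j>\eta h/\sqrt N$. Let $\mathcal E'$ be the intersection of this event with $\mathcal E$.

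Fix $e$ and $a\in[a_*,1]$. Put $\gamma=a/\sqrt N$, $\bar a=\max(a,\eta h)$, and
$$\psi(r,u)=\operatorname{sign}(u\cdot e)\,I(|u\cdot e|>r\gamma)\,I(b>\eta h/\sqrt N).$$
This function is odd and $|\psi|\le I(b>\bar a/\sqrt N)$. A vector with $|u\cdot e|<r\gamma$ contributes $+1$ to $\Gamma(\gamma,e)$, and one with $|u\cdot e|>r\gamma$ contributes $\operatorname{sign}(u\cdot e)$. A sum whose last term has been shortened lies between two consecutive partial sums. Thus, on $\mathcal E'$,
$$\Gamma(\gamma,e)\ge\sum_{N<j\le3N}\tau_jI(|u_j\cdot e|<c_0a)-T_3-\max_{J\le N'}\Big|\sum_{j=4}^J\tau_j\psi(X_j)\Big|.\tag{12}$$

We bound the first sum by Lemma 12.

- If $d>\beta+1$, take $A=\{u\in\mathbb B(\omega):|u\cdot e|<c_0a\}$ and put $S(a)=NLa$.
- If $d<\beta+1$, take $A=\mathbb B(c_0a)$ and put $S(a)=NLa^{d-\beta}$.

In both cases $N|A|\ge ca/a_*$. So on $\mathcal E'$ the sum is at least $cS(a)$, outside an event of probability $\exp(-ca/a_*)$.

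In the first case $\sigma(\bar a)\le CL\max(\sqrt N,h^{-\beta})=CNLa_*$. In the second, $d<2\beta$ and $S(a)/\sigma(\bar a)\ge c(a/h)^{d/2}$. In both,
$$S(a)\ge c\,(a/a_*)\,\sigma(\bar a).\tag{13}$$

Now consider $a_i=2^ia_*$ for all $i\ge0$ with $a_i\le1$. Let $Q_i$ be given by Proposition 14 at $\bar a_i$. By Markov's inequality, with probability at least $1-\delta$ we have $Q_i\le C2^{i/2}\sigma(\bar a_i)$ for all $i$. Let $\mathcal E''$ be the intersection of this event with $\mathcal E'$. It does not depend on $e$.

Apply Proposition 14 with $t$ a small constant times $2^{i/2}$. Together with (12) and (13), it gives
$$\Pr\{\mathcal E'',\ \Gamma(a_i/\sqrt N,e)\le0\}\le C\exp(-c2^i),$$
where bounded $i$ are covered by enlarging $C$. By (11) and monotonicity,
$$E\big[\mathrm{err}(f_m)I(\mathcal E'')\big]\le C\Big(\frac{a_*}{\sqrt N}\Big)^\beta\Big(1+\sum_{i\ge0}2^{i\beta}\exp(-c2^i)\Big)+C\exp(-c/a_*).$$
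The right side is at most $C(a_*/\sqrt N)^\beta$. Since $\Pr\mathcal E''\ge1-3\delta$, Markov's inequality proves the upper bound.

*Lower bound.* Put $\sigma_*=L\max(\sqrt N,h^{-\beta})$. Fix $e$ and a new small parameter $\eta>0$, on which $c$ and $C$ will not depend. We first show that
$$\Pr\{\mathcal E,\ |\Gamma(0,e)|\le\eta\sigma_*\}\le C\eta^c+o(1).\tag{14}$$

Let $t=\omega$ if $d>2\beta$, and $t=\eta^{-1/\beta}h$ otherwise. Apply Lemma 12 to the two half balls $\{u\in\mathbb B(t):\pm u\cdot e>0\}$. On $G_N$, outside an event of probability $2\exp(-cNt^d)$, we can form $N_0=\lceil cNt^d\rceil$ disjoint pairs $(j,j')$ in $(N,3N]$, with $u_j$ in the positive half ball and $u_{j'}$ in the negative one. Choose the pairs by looking only at the chain. Their mistake probabilities are at most $1/(32\Lambda)$, where $\Lambda=\lfloor cLt^{-\beta}\rfloor$.

Given the chain, the sums $\tau_j+\tau_{j'}$ are independent, and each exceeds $16\Lambda$ with probability at least $1/2$. So at least $N_0/4$ of them do, except with probability $\exp(-cN_0)$.

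Condition on the chain, on all pair sums, and on all unpaired $\tau_j$. This determines $T_J$ for $J\ge3N$ and the event $\mathcal E$. On $\mathcal E$, the tally $\Gamma(0,e)$ is a constant plus twice the sum of the $\tau_j$ over the positive members of the pairs. These variables are conditionally independent. Each has probabilities proportional to
$$\Big(\frac{1-\lambda(X_j)}{1-\lambda(X_{j'})}\Big)^i,\qquad1\le i<\tau_j+\tau_{j'}.$$
If the pair sum exceeds $16\Lambda$, then $16\Lambda$ of these probabilities are at least half the largest. All are therefore at most $1/(8\Lambda)$, and an interval of length $\Lambda$ has probability at most $1/4$.

By Theorem 1, the left side of (14) is at most $C(1+\eta\sigma_*/\Lambda)/\sqrt{N_0}$, a bound that also absorbs the exceptional events. It is at most $C\eta+o(1)$ if $d>2\beta$, and at most $C\eta^{d/(2\beta)}$ otherwise. This proves (14).

Next let $a=\eta^{\beta+2}a_*$ and $\gamma=a/\sqrt N$. On $\mathcal E$, for both signs,
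$$\Gamma(\gamma,\pm e)-\Gamma(0,\pm e)\le2T_3+2\sum_{j=4}^{N'}\tau_jI(|u_j\cdot e|\le Ca).\tag{15}$$
By (6), all these indices have $\rho_j\ge\eta h$, except with probability $C\eta^d$. We have $E[\tau_j\mid X_j]\le CL(1+\rho_j^{-\beta})$, and the slab in (15) meets $\mathbb B(z)$ in volume at most $Caz^{d-1}$. Summing over dyadic shells with Lemma 9 gives
$$E\sum_{j=4}^{N'}\tau_jI(|u_j\cdot e|\le Ca,\ \rho_j\ge\eta h)\le CNLa\big(1+(\eta h)^{d-1-\beta}\big)\le C\eta^2\sigma_*.$$
The last step uses $NLa_*=\sigma_*$ if $d>\beta+1$, and $NLh^{d-\beta}=\sigma_*$ otherwise. So the right side of (15) is less than $\eta\sigma_*$, except with probability $C\eta+o(1)$.

Since $\Gamma(0,-e)=-\Gamma(0,e)$, combining this with (14) gives, uniformly in $e$,
$$\Pr\{\mathcal E,\ \Gamma(\gamma,e)\ge0,\ \Gamma(\gamma,-e)\ge0\}\le C\eta^c+o(1).$$
Choose $\eta$ so that this is at most $\delta/2$ for large $m$, and integrate over $e$. With probability at least $1-2\delta$, at least a quarter of all directions have $\Gamma(\gamma,e)<0$. Every example in such a direction with $s\le\gamma/2$ is misclassified. Hence $\mathrm{err}(f_m)\ge c\gamma^\beta$. As $\delta$ was arbitrary, the theorem follows. ∎

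## 5 Comparison with Other Learners

When $\beta>2$ and $d>2\beta$, no algorithm improves on the rate of Theorem 6 uniformly over the class. The proof uses Le Cam's two-point method [14].

**Theorem 15.** *Let $\beta>2$ and let $B$ be sufficiently large in terms of $n$ and $\beta$. There is $c>0$ such that, for all large $m$ and every learning algorithm, some pair in $\mathcal C(n,\beta,B)$ forces error at least $cm^{-2\beta/(\beta+2)}$ with probability at least $1/3$.*

*Proof.* Let $a>0$ be small, and choose unit vectors with $\|w_0-w_1\|=a^2$. Put $t_i=w_i\cdot x$ and $\chi=\min\{1,(|t_0|/a-1)_+\}$. Let $\pi_0=c_1|t_0|^{\beta-1}$ be a probability density, and set
$$\pi_1=c_1\big[(1-\chi)|t_1|^{\beta-1}+\chi|t_0|^{\beta-1}\big].$$
Where $|t_0|\ge a$, the ratio $t_0/t_1$ is $1+O(a)$ and has gradient $O(1)$. Since $\chi$ is $(1/a)$-Lipschitz, the factor $\pi_1/|t_1|^{\beta-1}$ equals $c_1(1+O(a))$ and is $O(1)$-Lipschitz. After normalizing $\pi_1$, both pairs $(w_i,\pi_i)$ belong to the class.

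Compare the two labelled distributions before normalization. They coincide where $|t_0|\ge2a$. Where $2a^2\le|t_0|\le2a$, the labels agree and $\pi_1/\pi_0=1+O(a^2/|t_0|)$. The remaining region has mass $O(a^{2\beta})$ under both. The squared $L^2$ distance between the square roots of the labelled densities is therefore at most
$$Ca^{2\beta}+C\int_0^{2a}t^{\beta-1}\frac{a^4}{t^2}\,dt\le Ca^{\beta+2}.$$
Normalization at most doubles the distance. With $a=cm^{-1/(\beta+2)}$, the laws of the two samples are thus within total variation $\sqrt{Cma^{\beta+2}}\le1/3$.

The integral of $\min(\pi_0,\pi_1)$ over the wedge $\{t_0t_1<0\}$ is at least $ca^{2\beta}$. So the errors of any classifier on the two problems sum to at least $ca^{2\beta}$. The probabilities, in the two problems, of an error at least half this amount then sum to at least $2/3$. ∎

Neither the SVM nor any individual voter shares this speed.

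**Proposition 16.** *In the setting of Theorem 6, for every $\delta>0$ there is $c_\delta>0$ such that, for large $m$, each of the following holds with probability at least $1-\delta$.*

1. *The hard-margin SVM through the origin has error at least $c_\delta/m$.*
2. *If $d>\beta$, each of $W_1,\dots,W_m$ has error at least $c_\delta m^{-\frac\beta{\beta+2}(1+2/d)}$, which is polynomially larger than $1/m$.*

*Proof.* The SVM vector $\hat w$ maximizes $\min_iy_i\hat w\cdot x_i$ over the unit sphere. Almost surely at least two examples attain this minimum. Otherwise local optimality would give $\hat w=y_ix_i$ for some $i$, and the minimum would be one.

Hence, if $\|\hat w-w\|\le\eta m^{-1/\beta}$, the two smallest true margins differ by at most $2\eta m^{-1/\beta}$. Let $K\ge1\ge\eta$. The smallest margin exceeds $Km^{-1/\beta}$ with probability at most $\exp(-cK^\beta)$. A union bound over pairs of examples bounds the probability of the remaining case by $CK^{2\beta-1}\eta$. Choose $K$ large and then $\eta$ small. Since $\mathrm{err}(\hat w)\ge c\|\hat w-w\|^\beta$, the first claim follows.

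For the second, (6) and the bounds on the first three steps give $b_j\ge c_\delta h/\sqrt N$ for all $j\le M$ with the required probability. Now use $\lambda\asymp b^\beta$ and (8). ∎

## 6 Conclusion

For smoothly regular concepts, the robust factor and the dimension together determine the learning rate of the voted-perceptron. When $\alpha<1/2$ and $n>1+2/\alpha$, a single pass is minimax optimal and polynomially more accurate than the hard-margin SVM. Below that dimension the rate deteriorates, so even a lossless compression has a statistical cost for this algorithm. We have not treated $n\le3$ or the critical cases $n-1\in\{\beta,\beta+1,2\beta\}$, where our estimates acquire logarithms. The dependence of the constants on $n$ also remains open.
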